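# Learning a Circuit by Injecting Few Values: A Square-Root Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much simultaneous control is needed to learn a circuit when only its output can be observed. Angluin, Aspnes, Chen and Wu showed that circuits of constant fan-in can be learned from counterexamples and value injection queries, but their experiments may override nearly all of the $N$ wires at once. We show that when the wires are numbered in a topological order, about $\sqrt N$ injected values per experiment are necessary and sufficient. For every $\delta>0$, we give a deterministic polynomial time algorithm that exactly learns any such circuit while fixing $O(N^{1/2+\delta})$ internal wires in each experiment. The connections and the gates are unknown, and depth and fan-out are unrestricted. Conversely, if one-way functions exist, there is a constant $c>0$ such that no polynomial time algorithm can even PAC-learn these circuits by fixing $c\sqrt N$ wires at a time. A consequence is that a stateless deterministic circuit of constant fan-in needs $t^{2-o(1)}$ gates to keep its function unpredictable under $t$ stuck-at faults per evaluation. Finally, when no order is given, we show that $O(N/\log N)$ injected values per experiment suffice.

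## 1 Introduction

We study the number of wires that a learner must control at one time in order to learn a circuit from its output. Our results locate a threshold at the square root of the size of the circuit. Above it, circuits of constant fan-in whose wires are listed in order of evaluation are learnable. Below it, learning is as hard as it is without access to the internal wires.

The question comes from gene regulatory networks, where an experiment disrupts or overexpresses a chosen set of genes. In the model of Akutsu et al. [1], the state of every gene can then be observed. Small experiments are enough in that setting, since two candidate gates of fan-in $k$ can be told apart by fixing $2k$ wires. At the other extreme, a learner who can only set the inputs and read the output cannot learn general circuits if one-way functions exist [12, 13, 20].

Angluin, Aspnes, Chen and Wu [4] introduced value injection queries to separate the contributions of control and observation. Their learner may fix any set of wires but sees only the output. They proved that these queries, together with counterexamples, suffice to learn all circuits of constant fan-in. Their algorithm fixes more and more wires of a counterexample until a wrong gate is isolated, so one experiment may fix almost the whole circuit. In the motivating application, this means manipulating almost every gene at once.

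Smaller experiments are known for shallow circuits. The test paths of [4] involve $O(kd)$ wires in a circuit of depth $d$. Angluin, Aspnes, Chen and Reyzin [3] give algorithms that fix $O(kd)$ wires for transitively reduced circuits and for circuits of bounded shortcut width. These bounds are linear in the size for deep circuits, and we know of no earlier sublinear bound for unrestricted depth. We therefore ask: *How much control does it take to make up for the lack of observation?*

For circuits with $N$ wires numbered in a topological order, we show that $O(N^{1/2+\delta})$ injected values per experiment suffice for every $\delta>0$, and that $c\sqrt N$ do not. The numbering does not say which wires are connected, and the learner must discover the connections as well as the gates. The negative result holds even if the connections are known.

Our main algorithm does need the numbering. Without it, in exactly the model of [4], we prove an upper bound of $O(N/\log N)$ by relating the processing of a counterexample to a pebble game. The threshold in that case lies between $\Omega(\sqrt N)$ and $O(N/\log N)$, and we do not determine it.

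## 2 The Model

### 2.1 Circuits

Fix an alphabet $\Sigma$ of $q\ge2$ symbols and a fan-in bound $k\ge 2$. Both are constants, and our asymptotic notation may depend on them. A *circuit* $C$ has wires $1,\ldots,N$, of which wire $N$ is the output. Each wire has a *gate*, consisting of a list of at most $k$ *parent* wires and a function from their values to $\Sigma$. The graph with an edge from each parent to its child is acyclic. There is no bound on depth or fan-out. Certain wires, known to the learner, are *inputs*; their gates are constants.

The circuit is *ordered* if every parent of wire $i$ is numbered below $i$, as in a straight-line program.

### 2.2 Behavior

An *experiment* $s$ is a partial assignment of symbols to wires. The assigned wires are *fixed* and the others are *free*. The *size* $|s|$ is the number of fixed wires, and the *width* of $s$ is the number of fixed wires that are not inputs. The value $w_i(s)$ of wire $i$ is $s_i$ if the wire is fixed. Otherwise it is computed by the gate of $i$ from the values of its parents. We write $C(s)=w_N(s)$.

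We use the following notation.

- $\emptyset$ is the experiment that fixes nothing.
- $s|_{s'}$ is $s$ overridden by the settings in $s'$, and $s|_{i=\sigma}$ is $s$ with wire $i$ set to $\sigma$.
- $s+s'$ is the union of two experiments that fix disjoint sets of wires.
- $s^{>p}$ is the part of $s$ on wires numbered above $p$.
- If $s$ fixes all parents of a gate $g$, then $g(s)$ is the value of $g$ on those settings.

Two facts follow directly from the definitions.

**Proposition 1.** *(a) $C(s)=C(s|_{i=w_i(s)})$. (b) In an ordered circuit, $w_i(s)$ does not depend on the settings of wires above $i$.*

### 2.3 Queries

A *value injection query* (VIQ) specifies an experiment $s$ and returns $C(s)$. An *equivalence query* (EQ) specifies a circuit $C'$ on the same wires. It returns a *counterexample*, that is, an experiment $x$ that fixes exactly the inputs and has $C'(x)\ne C(x)$, or reports that there is none. A *behavioral equivalence query* (BEQ) is the same, except that $x$ ranges over all experiments.

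The usual simulation of EQ's by random examples [2] leaves the VIQ's unchanged, which gives the following.

**Proposition 2.** *A class learnable in polynomial time with EQ's and VIQ's of width $t$ is PAC-learnable in polynomial time with VIQ's of width $t$.*

### 2.4 The Problem

The learner must find a circuit with the same input-output behavior as the target, using EQ's and VIQ's of width at most $t(N)$. We ask how small $t(N)$ can be for a polynomial time learner.

Our algorithms also learn the behavior under all experiments if BEQ's are available. In that case a counterexample may itself be wide, and our bounds count the wires fixed in addition to those of the counterexample. Counterexamples of some kind are needed, since learning the behavior of deep circuits from VIQ's alone is NP-hard [4].

## 3 Result summary

Table 1 lists our results. Section 4 proves the negative result. Section 5 gives the main algorithm, and Section 6 treats circuits for which no order is given.

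Table 1: Learning circuits of constant fan-in and unbounded depth with EQ's and VIQ's

| **Circuits** | **Width** | **Learnability** | **Reference** |
|---|---|---|---|
| Arbitrary | $N$ | Poly-time | [4] |
| Arbitrary | $O(N/\log N)$ | Poly-time | Theorem 14 |
| Ordered | $O(N^{1/2+\delta})$ | Poly-time | Theorem 11 |
| Ordered | $O(\sqrt N\log N)$ | Time $N^{O(\log N)}$ | Theorem 11 |
| Ordered, Boolean, fan-in 2 | $c\sqrt N$ | Hard if one-way functions exist | Theorem 4 |

### 3.1 Where the square root comes from

Imagine uncertainty spreading forward, one step at a time, from the gates that the learner has not yet determined. One of the first $O(\sqrt N)$ steps affects at most $\sqrt N$ wires. Fixing those wires stops the spread, and each of them is joined to an undetermined gate by a path of length $O(\sqrt N)$. We would like to test that gate along that path.

There are two obstacles. First, the values injected to open the path may change the output by some other route. We turn this event into progress: it moves the search to a later wire, after which the earlier injections can be discarded. Second, the small set of wires to be fixed depends on the values in the circuit, which the learner cannot see. We give a recursive procedure that finds values accounting for the output of an experiment without fixing many wires at once.

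Some ingredients are familiar. Propagating sets of possible values generalizes three-valued simulation [8]. Choosing a small breadth-first level is a standard way to find separators [18]. Our recursion stores checkpoints in the manner of Bennett [5], and the forks of Section 5.2 are a variant of the test paths of [4]. The bounds $N/\log N$ and $\sqrt N$ recall the simulations of time by space of Hopcroft, Paul and Valiant [15] and of Williams [22]. Section 6 is related to the first of these, but we do not use the methods of the second.

### 3.2 Relation to tamper resistance

A VIQ of width $t$ is an evaluation with $t$ stuck-at faults. Ishai, Prabhakaran, Sahai and Wagner [16] began the study of circuits that keep a secret under faults on their wires. Their construction and later ones [6, 9] keep state between evaluations and destroy the secret when tampering is detected. Kiayias and Tselekounis [17] prove an impossibility result in which the amount of tampering grows with the depth of the circuit.

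For stateless deterministic circuits of constant fan-in, our algorithm is a general attack whose number of faults does not depend on depth. If the layout is public, the attacker knows a topological order. Theorem 11 and Proposition 2 then let the attacker predict the function using $O(N^{1/2+\delta})$ faults per evaluation. Resisting $t$ faults therefore requires $t^{2-o(1)}$ gates. Lemma 3 shows that $O(t^2)$ gates suffice once $t$ is at least the size of the unprotected circuit.

## 4 What Cannot be Learned with Few Injections?

We transform an arbitrary circuit into one for which narrow experiments reveal only the input-output behavior. The construction uses the restoring stages of von Neumann [21], built from expanders as in [19, 11]. Fault tolerance alone is not enough, because the pattern of remaining errors may depend on secret values. We append so many restoring stages that one of them must be free of errors.

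We use two standard facts about expanders [10, 14]. First, there is a constant $D$ such that, for every perfect square $m$, one can construct in polynomial time a $D$-regular multigraph on $m$ vertices whose nontrivial eigenvalues have absolute value at most $D/8$. (A fixed power of the Gabber–Galil graph has this property.) Second, by the expander mixing lemma, the number of edges from a set $S$ to a set $E$ in this graph is at most
$$D|S||E|/m+(D/8)\sqrt{|S||E|}.$$

**Lemma 3.** *Given a Boolean circuit $F$ with $M$ wires and fan-in 2, and an integer $t\ge1$, one can construct an ordered Boolean circuit $F_t$ with $O(tM+t^2)$ wires, fan-in 2, and the same input-output behavior. For any experiment $s$ of width at most $t$, the value $F_t(s)$ can be computed in polynomial time from $s$, $t$, $M$, the number of inputs, and the single bit $F(x)$, where $x$ is the input used in $s$.*

*Proof.* Let $m$ be the least perfect square that is at least $20t$. A *bundle* is a list of $m$ wires intended to carry the same bit. A *restoring stage* maps a bundle to a new bundle, whose $i$th wire is the majority of the $D$ neighbors of $i$ in the expander. Each majority is computed by its own constant-size circuit of fan-in 2. Thus a fixed wire in the stage affects at most one wire of the new bundle.

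Suppose the set $E$ of wrong wires in the old bundle has size at most $m/4$. Let $S$ be the set of vertices with at least $D/2$ neighbors in $E$. Then
$$D|S|/2\le D|S|/4+(D/8)\sqrt{|S||E|},$$
so $|S|\le|E|/4$. If $f$ wires of the stage are fixed, the new bundle has at most $\lfloor |E|/4\rfloor+f$ errors.

Represent each input of $F$ by the bundle that repeats that input wire $m$ times. A free input has value 0. For each other gate of $F$, in topological order, make $m$ copies that act coordinatewise on the bundles of its parents, and follow them by a restoring stage. After the bundle for the output of $F$, append a *tail* of $2t+1$ further restoring stages. The last wire of the last bundle is the output of $F_t$.

Consider an experiment of width at most $t$. Every bundle representing a wire of $F$ has at most $2t$ errors. Indeed, input bundles have none. If the parents of a gate have at most $2t$ errors each and $f$ copies of the gate are fixed, the copies have at most $4t+f\le m/4$ errors. If $f'$ wires of the following stage are fixed, the resulting bundle has at most $(4t+f)/4+f'\le2t$ errors.

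Let $f_\ell$ be the number of fixed wires in stage $\ell$ of the tail, and define
$$e_0=2t,\qquad e_\ell=\lfloor e_{\ell-1}/4\rfloor+f_\ell .$$
By induction, $e_\ell\le 2t$ and the $\ell$th bundle of the tail has at most $e_\ell$ errors. The sum $Z=e_1+\cdots+e_{2t+1}$ satisfies $Z\le(2t+Z)/4+t$, so $Z\le2t$. Hence $e_\ell=0$ for some $\ell$, and this $\ell$ can be found from $s$ alone. Every wire of that bundle has value $F(x)$. The rest of the tail does not depend on $F$, so we can evaluate it under $s$. □

**Theorem 4.** *There is a constant $c>0$ such that, if one-way functions exist, ordered Boolean circuits of fan-in 2 are not PAC-learnable in polynomial time with VIQ's of width $c\sqrt N$. This holds for the uniform distribution and for arbitrary polynomial time hypotheses.*

*Proof.* Take $t=M$ in Lemma 3. For a suitable absolute constant $c$, the circuit $F_t$ has $N\le(t/c)^2$ wires. Each VIQ of width $c\sqrt N$ on $F_t$ can then be answered with one membership query to $F$. A learner as in the statement would therefore learn all circuits of fan-in 2 from membership queries under the uniform distribution. Such a learner distinguishes any polynomial-size family of pseudorandom functions from a random function. These families exist if one-way functions do [12, 13]. □

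By Proposition 2, the theorem also rules out exact learning with EQ's. The circuits of a pseudorandom family can share one graph and differ only in their constant gates, so knowing the graph does not help. The theorem extends to larger alphabets by having every gate treat the extra symbols as 0.

The bound on fan-in is essential to the positive results below. One majority gate of fan-in $m$ could replace the whole tail. Taking $t$ to be a large power of $M$ would then give hardness at width $N^{1-\varepsilon}$ for any fixed $\varepsilon>0$.

## 5 Learning with few injections

In this section we show that the exponent in Theorem 4 is optimal. We first recall the elimination method of [4].

An experiment $s$ *refutes* a gate $g$ for wire $i$ if it fixes all parents of $g$, leaves $i$ free, and satisfies
$$C(s)\ne C(s|_{i=g(s)}).$$
By Proposition 1(a), the true gate of a wire is never refuted. The learner keeps a set $\mathcal G_i$ of *candidates* for each wire $i$, namely the gates that it has not refuted. For an ordered target, only gates whose parents are below $i$ are included. There are $O(N^{k+1})$ candidates in all.

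To form a hypothesis $C'$, repeatedly add a wire together with a candidate whose parents have all been added. This process cannot get stuck, because the true gates are candidates. If every counterexample leads to the refutation of some candidate, the learner finishes after $O(N^{k+1})$ counterexamples. The refuted candidate need not belong to $C'$, and we will use this freedom.

It is convenient to absorb the counterexample $x$ into the circuits. While processing $x$, replace the gate of each wire $i$ fixed by $x$ with the constant $x_i$, in both $C$ and $C'$, and let this constant be the only candidate for $i$. An experiment $s$ on the modified target is the experiment $x|_s$ on the original. A refutation in the modified target concerns a wire not fixed by $x$, so it gives a refutation in the original. We obtain the following reduction.

**Proposition 5.** *Suppose that, given a circuit $C'$ made of candidates with $C'(\emptyset)\ne C(\emptyset)$, one can refute some candidate in time $R$ using VIQ's of size at most $t$. Then the target can be learned with EQ's and VIQ's of width at most $t$ in time $R\cdot N^{O(1)}$. With BEQ's, its full behavior can be learned in the same time, using VIQ's that fix at most $t$ wires beyond those of the latest counterexample.*

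For the rest of this section, $C$ is ordered, the sets $\mathcal G_i$ are held fixed, and $C'(\emptyset)\ne C(\emptyset)$.

### 5.1 Traces and checkpoints

A trace is a sequence of values for an initial segment of the wires. It is kept by the learner, and only a small part of it is injected at any time.

Formally, we define by induction a *trace* $(v_1,\ldots,v_p)$, together with sets $A_i^j\subseteq\Sigma$ for $i\le p$ and $j\ge0$, and integers $\tau_0,\ldots,\tau_p$. The empty sequence is a trace, and $\tau_0=0$. Given a trace of length $p-1$, let
$$B_p^j=\{\,g(a): g\in\mathcal G_p,\ a\in A_1^j\times\cdots\times A_{p-1}^j\,\}.$$
The set of *options* for wire $p$ is $O_p=B_p^{\tau_{p-1}}$. Appending any $v_p\in O_p$ gives a trace of length $p$, for which we set
$$A_p^j=\begin{cases}\{v_p\}&\text{if } j\le\tau_{p-1},\\ B_p^{j-1}&\text{if } j>\tau_{p-1}.\end{cases}\tag{1}$$
Finally, define the *layers* $L_p^j$ and the *level* $\tau_p$ by
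$$L_p^j=\{\,i\le p: A_i^j\ne A_i^{j+1}\,\},\qquad \tau_p=\min\{\,j:|L_p^j|\le\sqrt N\,\}.$$

Informally, $A_i^j$ is the set of values that wire $i$ might take after uncertainty has spread for $j$ steps, and $\tau_p$ is the first step at which few wires change. Extending a trace does not alter anything already defined.

**Lemma 6.** *In a trace of length $p$, we have $\{v_i\}=A_i^0\subseteq A_i^1\subseteq\cdots$ for every $i\le p$, and*
$$\tau_0\le\tau_1\le\cdots\le\tau_p\le(q-1)\sqrt N.$$
*The values of the wires of $C'$ under $\emptyset$ form a trace of length $N$.*

*Proof.* If the sets of the earlier wires increase with $j$, so do the sets $B_i^j$. Also $v_i\in O_i=A_i^{\tau_{i-1}+1}$. This proves the inclusions by induction on $i$.

Consequently each wire belongs to at most $q-1$ layers. Every layer before $\tau_p$ has more than $\sqrt N$ wires, which bounds $\tau_p$. The levels are nondecreasing because $L_{p-1}^j\subseteq L_p^j$.

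For the last statement, the gate of wire $i$ in $C'$ is a candidate, so its value on the preceding values lies in $B_i^0\subseteq O_i$. □

Only sets with $j=O(\sqrt N)$ are needed. They can be computed in polynomial time without queries, since each candidate has at most $k$ parents.

The *checkpoint* $\rho_p$ is the experiment that fixes each wire $i\in L_p^{\tau_p}\cup\{p\}$ to $v_i$. We let $\rho_0=\emptyset$. Thus
$$|\rho_p|\le\sqrt N+1,\qquad C(\rho_N)=v_N.$$
An experiment $s$ *fits at $p$* if it fixes no wire above $p$ and $w_i(s)\in A_i^{\tau_p}$ for all $i\le p$. This is a condition on values in the target, which the learner cannot observe. The next lemma gives ways to guarantee it.

**Lemma 7.**

*(a) Suppose $s$ fixes no wire above $p$, fixes every wire in $L_p^{\tau_p}$, and has $s_i\in A_i^{\tau_p}$ for every fixed wire $i$. Then $s$ fits at $p$. In particular, $\rho_p$ fits at $p$.*

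*(b) If $s$ fits at $p$ and the trace has length at least $p'>p$, then $s+\rho_{p'}^{>p}$ fits at $p'$.*

*(c) If $s$ fits at $p-1$, then $w_p(s)\in O_p$. Moreover, for each $\sigma\in O_p$, the experiment $s|_{p=\sigma}$ fits at $p$ for the trace $(v_1,\ldots,v_{p-1},\sigma)$.*

*Proof.* Let $j\ge\tau_{i-1}$. Suppose wire $i$ is free and every earlier wire $u$ has its value in $A_u^j$. Since the true gate of $i$ is a candidate, the value of $i$ lies in $B_i^j=A_i^{j+1}$. If $i$ is not in layer $j$, this set equals $A_i^j$.

Part (a) follows by induction on $i$, using this observation with $j=\tau_p$ for the free wires.

For (b), take $j=\tau_{p'}$. A wire $i\le p$ keeps its value from $s$, which lies in $A_i^{\tau_p}\subseteq A_i^j$. A wire $i$ in $(p,p']$ is either fixed to $v_i\in A_i^j$, or is free and outside layer $j$. The same induction applies.

The first claim in (c) is the observation with $i=p$ and $j=\tau_{p-1}$. The second holds because $\tau_{p-1}\le\tau_p$ and $\sigma\in A_p^{\tau_p}$ in the extended trace. □

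### 5.2 Forks

We next show that uncertainty about a wire has a short explanation. It consists of two small assignments, each consistent with candidate gates along a common path, that lead to different results.

Consider a trace of length at least $i-1$, and let $\varphi$ be a function defined on $B_i^j$. A *fork for $(i,j,\varphi)$* consists of sets $P\subseteq Q\subseteq\{1,\ldots,i\}$ with $i\in P$, and two experiments $\alpha,\alpha'$ that each fix exactly $Q$, with the following properties.

1. $\alpha$ and $\alpha'$ agree on $Q\setminus P$.
2. For each $u\in P$ there are candidates $g,g'\in\mathcal G_u$, with all their parents in $Q$, such that $\alpha_u=g(\alpha)$ and $\alpha'_u=g'(\alpha')$.
3. $\alpha_u,\alpha'_u\in A_u^j$ for all $u\in Q\setminus\{i\}$.
4. $\varphi(\alpha_i)\ne\varphi(\alpha'_i)$.

Properties 2 and 3 imply that $\alpha_i,\alpha'_i\in B_i^j$, so property 4 is meaningful.

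**Lemma 8.** *If $\varphi$ is not constant on $B_i^j$, then a fork for $(i,j,\varphi)$ with $|Q|\le(2k+1)(j+1)$ can be found in polynomial time without queries.*

*Proof.* We use induction on $j$. Let $X=A_1^j\times\cdots\times A_{i-1}^j$. Choose $g,g'\in\mathcal G_i$ and $a,a'\in X$ with $\varphi(g(a))\ne\varphi(g'(a'))$.

Suppose first that $\varphi(g(a'))\ne\varphi(g'(a'))$. Let $P=\{i\}$, and let $Q$ consist of $i$ and the parents of $g$ and $g'$. Set these parents according to $a'$ in both experiments, and let $\alpha_i=g(a')$ and $\alpha'_i=g'(a')$. This is a fork with $|Q|\le2k+1$.

Otherwise $\varphi(g(a))\ne\varphi(g(a'))$, so $\varphi\circ g$ is not constant on $X$. This cannot happen when $j=0$, since $X$ is then a single point. Let $u$ be the *lowest* coordinate on which $\varphi\circ g$ depends within $X$. It is a parent of $g$. Choose $b\in X$ such that
$$\psi(\sigma)=\varphi(g(b|_{u=\sigma}))$$
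is not constant on $A_u^j$. Since $A_u^j$ has more than one element, (1) gives $A_u^j=B_u^{j-1}$. By induction there is a fork for $(u,j-1,\psi)$.

Extend that fork as follows. Add to $Q$ each parent $z$ of $g$ not already present, with value $b_z$ in both experiments. Then add $i$ to $P$ and $Q$, with $\alpha_i=g(\alpha)$ and $\alpha'_i=g(\alpha')$. At most $k+1$ wires are added.

Properties 1 and 2 are preserved. For property 3, the old wires $z\ne u$ have values in $A_z^{j-1}\subseteq A_z^j$, wire $u$ has values in $B_u^{j-1}=A_u^j$, and the new parents take their values from $b$.

For property 4, note that the old fork contains no wire above $u$. Hence the parents of $g$ above $u$ have their values from $b$. The parents below $u$ may have other values, but these lie in the corresponding factors of $X$ and do not affect $\varphi\circ g$, by the choice of $u$. Therefore
$$\varphi(\alpha_i)=\psi(\alpha_u)\ne\psi(\alpha'_u)=\varphi(\alpha'_i).$$

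Each step searches only over pairs of candidates and values of their parents, so it takes polynomial time. □

A *rival* for a trace of length $p\ge1$ is an experiment $s$ that fits at $p$, fixes wire $p$ to $v_p$, and has $C(s)\ne C(\rho_p)$. A trace of length $N$ has no rival, because both outputs would equal $v_N$. The next lemma says that an attempt to test a fork either refutes a candidate or produces a small rival.

**Lemma 9.** *Suppose a trace satisfies $C(\rho_{p-1})\ne C(\rho_p)$. In polynomial time, using VIQ's of size $O(\sqrt N)$, one can either refute a candidate, or find $\sigma\in O_p$ and a rival of size $O(\sqrt N)$ for the trace $(v_1,\ldots,v_{p-1},\sigma)$.*

*Proof.* For each $\sigma\in O_p$, let $\varphi(\sigma)$ be the output of $C$ on the last checkpoint of the trace $(v_1,\ldots,v_{p-1},\sigma)$. We determine $\varphi$ with at most $q$ queries.

By Lemma 7(a),(c) and Proposition 1(a), some $\gamma\in O_p$ satisfies $C(\rho_{p-1}|_{p=\gamma})=C(\rho_{p-1})$. We find one by trying the options. If this output differs from $\varphi(\gamma)$, then $\rho_{p-1}|_{p=\gamma}$ is a rival for the trace ending in $\gamma$. Otherwise
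$$\varphi(\gamma)=C(\rho_{p-1})\ne C(\rho_p)=\varphi(v_p),$$
so $\varphi$ is not constant on $O_p=B_p^{\tau_{p-1}}$.

Use Lemma 8 to obtain a fork for $(p,\tau_{p-1},\varphi)$, and let
$$\beta=\rho_{p-1}|_\alpha,\qquad\beta'=\rho_{p-1}|_{\alpha'}.$$
By Lemma 6, both have size $O(\sqrt N)$. With wire $p$ left free, $\beta$ fits at $p-1$, by property 3 and Lemma 7(a). By Lemma 7(c), $\beta$ therefore fits at $p$ for the trace ending in $\alpha_p$. If $C(\beta)\ne\varphi(\alpha_p)$, it is a rival for that trace. The same holds for $\beta'$ and $\alpha'_p$.

If neither is a rival, property 4 gives $C(\beta)\ne C(\beta')$. Freeing the wires of $P$ in $\beta$ or in $\beta'$ yields the same experiment $s$. Its output differs from one of the two, say $C(s)\ne C(\beta)$. Starting from $s$, fix the wires of $P$ to their values in $\alpha$, one at a time in increasing order. This ends at $\beta$, so the output changes when some wire $u\in P$ is fixed.

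Let $g\in\mathcal G_u$ be the candidate given by property 2 for $\alpha$. Just before $u$ is fixed, all parents of $g$ are fixed as in $\alpha$, and $\alpha_u=g(\alpha)$. The experiment at that moment refutes $g$. □

### 5.3 Following an experiment

Given a rival $s$, we want to extend the trace to length $N$ so that $v_N=C(s)$. The trace will then record the effect of $s$, and $s$ can be discarded.

With unrestricted width this would be easy: fix each successive wire to a value that preserves the output, and keep all these wires fixed. We can keep only a few checkpoints fixed. A value that seemed harmless when it was chosen may change the output once other wires are freed. The procedure *Follow* (Algorithm 1) records each such failure as a pair of experiments and tries again, making sure that the failure is not repeated.

Fix an integer $r\ge1$ and let $K=\lceil N^{1/r}\rceil$. We assume $N\ge2$, so $K\ge2$. Follow receives a trace of length $p$, an experiment $s$ that fits at $p$, a target length $p'>p$, and a set $\mathcal T$ of experiments called *probes*. It extends the trace to length $p'$ so that two conditions hold.

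**(A)** For every $T\in\mathcal T$ that fixes only wires above $p'$,
$$C(s+\rho_{p'}^{>p}+T)=C(s+T).$$

**(B)** For every $i\in(p,p']$ and every $T$ that fixes only wires above $i$, if both $T$ and $T|_{i=v_i}$ are in $\mathcal T$, then
$$C(s+T|_{i=v_i})=C(s+T).$$

Condition (A) says that later probes cannot detect the new checkpoint. Condition (B) says that the trace avoids every value that the probes have shown to be wrong.

**Algorithm 1** Follow$(s,p,p',\mathcal T)$

INPUT: a trace of length $p<p'$, an experiment $s$ that fits at $p$, and probes $\mathcal T$.

OUTPUT: an extension of the trace to length $p'$ satisfying (A) and (B).

1. If $p'=p+1$, choose $v_{p'}\in O_{p'}$ satisfying (A), and return.
2. Choose $p=p_0<p_1<\cdots<p_m=p'$ with $m\le K$ and all gaps at most $\lceil(p'-p)/K\rceil$. Let $\mathcal U\leftarrow\mathcal T$.
3. Cut the trace back to length $p$. Let $s_0\leftarrow s$.
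4. For $\ell=1,\ldots,m$, call Follow$(s_{\ell-1},p_{\ell-1},p_\ell,\mathcal U)$ and then let $s_\ell\leftarrow s_{\ell-1}+\rho_{p_\ell}^{>p_{\ell-1}}$.
5. If (A) holds for $\mathcal T$, return. Otherwise let $T\in\mathcal T$ violate it.
6. Find a wire $i>p$ fixed by $\rho_{p'}$ such that $T'=T+\rho_{p'}^{>i}$ satisfies $C(s+T')\ne C(s+T'|_{i=v_i})$.
7. Add $T'$ and $T'|_{i=v_i}$ to $\mathcal U$, and go to step 3.

The set $\mathcal U$ is local to each call. Step 5 checks only the probes that the call received, and this is what keeps probes small.

**Lemma 10.** *Follow terminates with (A) and (B) satisfied. If $s$ fits at $p<N$, then Follow$(s,p,N,\{\emptyset\})$ extends the trace so that $v_N=C(s)$. This call takes time $N^{O(r)}$ and makes VIQ's of size $|s|+O(rK\sqrt N)$.*

*Proof.* We prove the first statement by induction on $p'-p$.

Suppose $p'=p+1$. The value $w_{p'}(s)$ is an option, by Lemma 7(c). If $T$ fixes only wires above $p'$, then $w_{p'}(s+T)=w_{p'}(s)$ by Proposition 1(b). This option therefore satisfies (A), by Proposition 1(a), and step 1 finds a suitable value by trying all options. In this case (B) follows from (A).

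Now suppose $p'>p+1$. By Lemma 7(b), each $s_\ell$ fits at $p_\ell$, so the recursive calls have valid inputs.

We claim that after step 4, condition (B) holds for $s$ and the whole current set $\mathcal U$. Let $i\in(p_{\ell-1},p_\ell]$, and let $T$ and $T|_{i=v_i}$ be probes in $\mathcal U$ as in (B). Both fix only wires above $p_{\ell-1}$. Condition (A) for the first $\ell-1$ recursive calls gives
$$C(s+T)=C(s_{\ell-1}+T),\qquad C(s+T|_{i=v_i})=C(s_{\ell-1}+T|_{i=v_i}).$$
The right sides are equal by condition (B) for the $\ell$th call, which proves the claim. Since $\mathcal T\subseteq\mathcal U$, both conditions hold if the procedure returns at step 5.

Suppose instead that $T$ violates (A). Add the settings of $\rho_{p'}^{>p}$ to $s+T$ one at a time, from the highest wire to the lowest. The output must change at some step, so step 6 succeeds. Let $\sigma$ be the current value of $v_i$ for the wire $i$ that it finds. The two new probes stay in $\mathcal U$ and give different outputs with $s$. By the claim, $v_i\ne\sigma$ after every later execution of step 4. Thus no pair $(i,\sigma)$ is found twice, and step 7 is executed at most $qN$ times. This proves termination.

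For the call Follow$(s,p,N,\{\emptyset\})$, condition (A) gives $C(s)=C(s+\rho_N^{>p})=v_N$.

It remains to bound the cost. A call at recursion depth $d$ handles an interval of length at most $K^{r-d}$, so $d\le r$. Its first argument has size at most $|s|+dK(\sqrt N+1)$. It receives at most $1+2qNd$ probes. Each has size at most $d(\sqrt N+1)$, because a new probe is formed from a received probe and part of one checkpoint. Each query consists of the first argument, a received probe, and part of one checkpoint. This gives the bound on size.

Each call makes at most $K(qN+1)$ recursive calls and otherwise takes time polynomial in $N$ and $r$. The total time is $N^{O(r)}$. □

### 5.4 Learning ordered circuits

Algorithm 2 alternates Lemmas 9 and 10. It maintains a trace of length $N$ and a position $p$ such that
$$C(\rho_p)\ne C(\rho_N).\tag{2}$$

**Algorithm 2** Processing a counterexample

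INPUT: a circuit $C'$ made of candidates, with $C'(\emptyset)\ne C(\emptyset)$.

OUTPUT: a refutation of some candidate.

1. Let the trace consist of the values of the wires of $C'$ under $\emptyset$. Let $p\leftarrow0$.
2. Find $i>p$ with $C(\rho_{i-1})\ne C(\rho_i)$.
3. Apply Lemma 9 at $i$. If it gives a refutation, return it.
4. Otherwise it gives a value $\sigma$ and a rival $s$. Replace the trace by $(v_1,\ldots,v_{i-1},\sigma)$.
5. Call Follow$(s,i,N,\{\emptyset\})$. Let $p\leftarrow i$, and go to step 2.

**Theorem 11.** *For every integer $r\ge1$, ordered circuits of constant fan-in over a fixed alphabet are exactly learnable by a deterministic algorithm in time $N^{O(r)}$, using EQ's and VIQ's of width $O(rN^{1/2+1/r})$. In particular, width $O(N^{1/2+\delta})$ suffices in polynomial time for every fixed $\delta>0$, and width $O(\sqrt N\log N)$ suffices in time $N^{O(\log N)}$. With BEQ's, the full behavior is learnable with the same bounds on the number of wires fixed beyond the latest counterexample.*

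*Proof.* By Lemma 6, step 1 of Algorithm 2 produces a trace. It satisfies (2), since $C(\rho_0)=C(\emptyset)$ and $C(\rho_N)=v_N=C'(\emptyset)$. Whenever (2) holds, step 2 succeeds.

If step 3 gives a rival, then $i<N$, since a trace of length $N$ has none. Follow leaves the first $i$ values of the new trace unchanged, and hence also $\rho_i$. By Lemma 10 and the definition of a rival,
$$C(\rho_N)=v_N=C(s)\ne C(\rho_i).$$
Thus (2) holds again with a larger value of $p$. Within $N$ iterations the algorithm returns a refutation.

The bound $|s|=O(\sqrt N)$ in Lemma 9 does not depend on earlier iterations, since each rival is built from one checkpoint and at most one fork. By Lemma 10, all queries have size $O(rK\sqrt N)=O(rN^{1/2+1/r})$. Proposition 5 now gives the learning algorithm. For the two special cases, take $r=\lceil1/\delta\rceil$ and $r=\lceil\log_2N\rceil$. □

The algorithm never changes an input of a counterexample $x$, because $A_i^j=O_i=\{x_i\}$ for every wire $i$ fixed by $x$. In the PAC setting, it only needs to rerun its random examples with a few internal wires overridden.

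Combining Theorems 4 and 11 with Proposition 2 gives the threshold.

**Corollary 12.** *Ordered circuits of constant fan-in are PAC-learnable in polynomial time with VIQ's of width $O(N^a)$ for every $a>1/2$. If one-way functions exist, this fails for every $a<1/2$.*

## 6 Learning without an order

We now drop the assumption that the target is ordered. The preceding argument no longer applies, because candidates for different wires may form cycles and a later probe may affect an earlier wire. Instead we play a game on the graph of the hypothesis, which the learner knows.

The *two-person pebble game* of Dymond and Tompa [7] is played on a directed acyclic graph. Initially one vertex is pebbled and *challenged*. In each round the first player pebbles a new vertex. The second player then either keeps the challenge where it is or moves it to the new pebble. The game ends when all parents of the challenged vertex are pebbled.

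**Lemma 13** (Dymond and Tompa [7]). *On a graph with $N$ vertices and constant in-degree, the first player can end the game in $O(N/\log N)$ rounds.*

We recall the strategy to show that it is computable in polynomial time. Suppose the graph has $e$ edges and in-degree at most $k$. If $e$ is below a suitable constant, pebble every vertex with an outgoing edge. Otherwise split a topological order into a lower and an upper part, each receiving at most $e/2+k$ edges. If the challenge is in the lower part, recurse there. If it is in the upper part, there are two cases.

- If at most $2e/\log_2e$ edges cross between the parts, pebble their lower endpoints. Then recurse in the part that holds the challenge.
- If more edges cross, first recurse on the upper part alone. Then pebble the lower parents of the challenged vertex, and recurse on the lower part if the challenge moves.

The number of rounds $H(e)$ satisfies
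$$H(e)\le H(e/2+k)+\max\{\,2e/\log_2e,\ \ k+H(e/2+k-2e/\log_2e)\,\},$$
which gives $H(e)=O(e/\log e)$.

**Theorem 14.** *Circuits of constant fan-in over a fixed alphabet, with no order given, are exactly learnable in polynomial time using EQ's and VIQ's of width $O(N/\log N)$. With BEQ's, the full behavior is learnable by fixing $O(N/\log N)$ wires beyond the latest counterexample.*

*Proof.* By Proposition 5 we may assume $C'(\emptyset)\ne C(\emptyset)$. Let $h_i$ be the value of wire $i$ in $C'$ under $\emptyset$. Run the strategy of Lemma 13 on the graph of $C'$, starting with the output challenged. We use queries to choose the moves of the second player.

When wire $i$ is challenged, we maintain an experiment $s$ that leaves $i$ free and satisfies
$$C(s)\ne C(s|_{i=h_i}).\tag{3}$$
The experiment $s$ fixes only pebbled wires, each to its value in $h$, and it fixes every pebbled proper ancestor of $i$ in $C'$. Initially $s=\emptyset$ and $i=N$.

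Suppose wire $u$ is pebbled. If $u$ is not an ancestor of $i$, keep the challenge and leave $s$ unchanged. Otherwise query the four experiments
$$s,\qquad s|_{u=h_u},\qquad s|_{u=h_u,\,i=h_i},\qquad s|_{i=h_i}.$$
By (3), two consecutive outputs differ.

- If the first two differ, move the challenge to $u$ and keep $s$.
- Otherwise, if the middle two differ, keep the challenge and replace $s$ by $s|_{u=h_u}$.
- Otherwise the last two differ. Move the challenge to $u$ and replace $s$ by $s|_{i=h_i}$.

Each case preserves the invariant, since every ancestor of $u$ is an ancestor of $i$.

When the game ends, $s$ fixes all parents of the gate $g$ of the challenged wire $i$ in $C'$, and $g(s)=h_i$. By (3), $s$ refutes $g$. Every query fixes only pebbled wires, and there are $O(N/\log N)$ of them. □
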